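\documentclass[11pt]{article}
\usepackage[a4paper, margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Efficient estimation in log-linear hazard regression under random censoring with polylogarithmically many events per parameter}
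\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a censored regression model with $q$ parameters, the normal approximation for the maximum likelihood estimator can require more than $q$ observed events per parameter. We show that far fewer are needed for efficient inference. We consider correctly specified log-linear hazards with a known bound on the linear predictor, under conditionally independent censoring of unknown distribution. If the largest leverage is of the order of the average one, we construct an estimator whose linear combinations are asymptotically normal and attain the information bound as soon as the number of events per parameter is of larger order than $\log^2q$. No sparsity and no model for the covariates or the censoring are used. Conversely, in a one-way layout, root-$n$ estimation is impossible below a small multiple of $\log q$ events per parameter. Under boundedness and positivity conditions, the result gives efficient inference with $o(n/\log^2n)$ covariates in Weibull regression and in Cox regression with a Lipschitz log baseline hazard. The construction rests on a random update that leaves a normal distribution centered at the unknown parameter exactly invariant, whatever the censoring distribution.
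\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $Y$ be a finite event time, $X$ a covariate vector with distribution $H$, and $C\in[0,\infty]$ a censoring time with conditional distribution $G(\cdot\mid x)$, independent of $Y$ given $X$. The data are $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=I_{\{Y\le C\}}$. We assume that $Y$ has the locally integrable conditional hazard rate
\begin{equation}
\label{eq:model}
\lambda(t\mid\vt,x)=\lambda_0(t,x)\exp\big(\vt^\top\vp(t,x)\big),\qquad \vt\in\R^q,
\end{equation}
with known measurable functions $\lambda_0$ and $\vp$ and true parameter $\vt_0$. Weibull, Gompertz, piecewise exponential and spline hazard regression are of this form. The distributions $G$ and $H$ are unknown. The score and the Fisher information of one observation are
\[
U=\delta\vp(Z,X)-\int_0^Z\vp(t,X)\lambda(t\mid\vt_0,X)\,dt,\qquad
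\Sigma=\Cov(U)=\E\big[\delta\,\vp(Z,X)\vp(Z,X)^\top\big].
\]
For general regular families with fixed $q$, \citet{KD} prove that the maximum likelihood estimator (MLE) satisfies
\begin{equation}
\label{eq:linrep}
\sqrt n(\hat\vt_n-\vt_0)=n^{-1/2}\sum_{i=1}^n\Sigma^{-1}U_i+o_\PP(1),
\end{equation}
see also \citet{Borgan}. Their simulations show how the estimator deteriorates when censoring leaves only a few events. In applications, this is usually handled by rules of thumb such as ten events per parameter \citep{Peduzzi}. We ask how many events per parameter are needed for \emph{some} estimator to satisfy \eqref{eq:linrep} in every direction.

Our answer is sharp up to one logarithmic factor. Suppose that $|\vt_0^\top\vp|$ is bounded by a known constant and that the design is balanced, meaning that the largest leverage is of the order of the average one. Then it suffices that the expected number of events per parameter is of larger order than $\log^2q$. In one particular balanced design, the order $\log q$ is necessary for any estimator, while the MLE needs a larger order than $q$. The upper bound follows from a finite-sample inequality with universal constants, which also covers unbalanced designs and any censoring rate.

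Three lines of earlier work are closely related. The first studies the MLE and its corrections in growing dimension. \citet{Portnoy} identified the condition $q^2=o(n)$ in exponential families. For smooth $Z$-estimators with light tails, \citet{Lin} relax it to $q^{3/2}=o(n)$, up to logarithms, by the jackknife. In the Cox model, the normal limit of \citet{Xia} for the debiased lasso with $p$ covariates is obtained under a condition implying $p=o(\sqrt n)$. The second line describes likelihood estimators when $q$ is proportional to $n$ and the covariates are Gaussian, see \citet{Sur} and, for censoring independent of the covariates, \citet{Massa}. The third estimates smooth functionals by bias corrections of high order. \citet{Kolt} reaches dimension $n^\alpha$ for every $\alpha<1$ in several models, and \citet{Chang} reach $o(n/\log^2n)$ for projection parameters in linear regression. Those parameters are explicit functions of moments, whereas $\vt_0$ solves a nonlinear equation involving the unknown $G$ and $H$. We know of no earlier result that gives efficient inference in model \eqref{eq:model} or the Cox model in nearly linear dimension, without sparsity and for general designs and censoring.

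We do not expand the bias. We construct a pilot estimator whose entire $q$-dimensional distribution is close to a normal distribution with mean $\vt_0$ and known covariance. A single Newton step from a normal pilot can be made exactly unbiased. The idea of a Markov chain that is driven by the observations and has a known invariant distribution comes from rating systems for binary responses \citep{BM,Urnings}. What is new here is such a chain for censored data, and a convergence bound for it in nearly linear dimension.

Sections~\ref{sec:pilot} and~\ref{sec:normal} contain the main results, on the pilot and on the final estimator. Section~\ref{sec:lower} gives lower bounds and Section~\ref{sec:examples} treats Weibull and Cox regression. All proofs are in the appendix.

\section{A normally distributed pilot estimator}
\label{sec:pilot}

Define the finite measure $Q$ by
\[
Qg=\E[\delta g(Z,X)]=\E\int_0^Zg(t,X)\lambda(t\mid\vt_0,X)\,dt,
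\]
so that $\Sigma=Q(\vp\vp^\top)$. Throughout Sections~\ref{sec:pilot} and~\ref{sec:normal}, we assume:
\begin{itemize}
\item[(A)] $\vp$ is bounded, $\Sigma$ is positive definite, and $|\vt_0^\top\vp|\le M$ for a known number $M\ge1$.
\end{itemize}
Our procedures use $\lambda_0$ only where $\vp\ne0$. An unbounded $\vp$ can therefore be restricted to a window, by setting $\vp=0$ and letting $\lambda_0$ be the true hazard outside it. Values of $\vp$ on $Q$-null sets play no role. The letters $K$ and $c$ denote positive universal constants that may change from line to line, and matrices are compared in the positive semi-definite order.

\begin{definition}[Effective number of events per parameter]
Let $d=n\PP(\delta=1)$ be the expected number of events, and let
\[
m=\frac{n}{\sup_{t,x}\vp(t,x)^\top\Sigma^{-1}\vp(t,x)}
\]
be the reciprocal of the largest leverage.
\end{definition}

Since $Q(\vp^\top\Sigma^{-1}\vp)=q$, we have $m\le d/q$. We call a sequence of designs \emph{balanced} if $m$ is of the order of $d/q$. The pilot is built from the following two operations.

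\begin{definition}[Update and reset]
Let $b\in\R^q$, let $V$ be positive definite, and let $(X,Z,\delta)$ be one observation. Write $\vp_t=\vp(t,X)$.
\begin{enumerate}[(i)]
\item The \emph{update} first replaces $b$ by $b+\delta V\vp_Z$. Then $t$ runs backwards from $Z$ to $0$, and the current value $b$ jumps to $b-V\vp_t$ with intensity
\[
\lambda_0(t,X)\exp\big(b^\top\vp_t-\tfrac12\vp_t^\top V\vp_t\big).
\]
\item The \emph{reset} leaves $b$ unchanged unless $\delta=1$ and $|b^\top\vp_Z|>4M$. In that case, it moves $b$ parallel to $V\vp_Z$ so that $b^\top\vp_Z$ takes a value drawn uniformly from $[0,(\vp_Z^\top V\vp_Z)^{1/2}]$.
\end{enumerate}
\end{definition}

The update is a randomized gradient step for the log-likelihood. To describe its effect, we use the standardized coordinates
\[
z=V^{-1/2}(b-\vt_0),\qquad y=y(t,x)=V^{1/2}\vp(t,x).
\]
Let $\gamma$ denote the standard normal distribution and also its density. For $h\ge0$, put $\Ent(h)=\int h\log h\,d\gamma-\int h\,d\gamma\,\log\int h\,d\gamma$. If $z$ has $\gamma$-density $h$, then $\Ent(h)$ is the Kullback-Leibler information $\KL(\mathcal L(b)\,\|\,\N_q(\vt_0,V))$. Further, let
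\[
\cE_y(f)=\int\big(f(z+y)-f(z)\big)^2\min\{\gamma(z),\gamma(z+y)\}\,dz,\qquad
\cR_y(f)=\int_{|y^\top z|>5M}\frac{(y^\top z)^2}{|y|^2}f(z)^2\,\gamma(dz),
\]
with $\cR_0=0$. In the next two lemmas, $V$ is fixed, $b$ is independent of $(X,Y,C)$, and $z$ has a $\gamma$-density $h=f^2$ with $f\ge0$ and $\Ent(h)<\infty$. The density after the operation is denoted by $h^+$.

\begin{lemma}
\label{lem:update}
For all $G$ and $H$, the update makes finitely many jumps almost surely, and
\begin{enumerate}[(i)]
\item if $b\sim\N_q(\vt_0,V)$, the updated value again has distribution $\N_q(\vt_0,V)$,
\item in general, $\Ent(h^+)\le\Ent(h)-\frac15Q\big(\cE_y(f)\big)$.
\end{enumerate}
\end{lemma}

Part (i) is exact, although the update involves none of $\vt_0$, $G$ and $H$. There are two obstacles to fast convergence towards this invariant distribution. First, the update can be slow to correct a linear predictor that is far from its true value. This is the purpose of the reset.

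\begin{lemma}
\label{lem:reset}
If $|y|\le s_*\le1/6$, the reset satisfies
\[
\Ent(h^+)\le\Ent(h)-\tfrac18Q\big(\cR_y(f)\big)+\PP(\delta=1)e^{-1/s_*^2}.
\]
\end{lemma}

Second, for discrete covariates the jumps may generate a lattice, and then the updates do not converge to a normal distribution at all. We will therefore add a little Gaussian noise. The following logarithmic Sobolev inequality shows that very little is needed, because the gradient term carries the factor $s_*^2$.

\begin{lemma}
\label{lem:lsi}
Let $s_*\le1/6$, and let $\nu$ be a finite measure on $\{y\in\R^q:|y|\le s_*\}$ with $a_1I\le\int yy^\top\nu(dy)\le a_2I$. For every smooth $f$ with $\int f^2d\gamma=1$ and $\int|\nabla f|^2d\gamma<\infty$,
\[
a_1\Ent(f^2)\le KM^2\left[\int\Big(\cE_y(f)+\cR_y(f)+e^{-1/s_*^2}\Big)\nu(dy)+a_2s_*^2\int|\nabla f|^2d\gamma\right].
\]
\end{lemma}

From now on, let $n=3N$, which costs at most two observations. We split the sample into three blocks $B_1,B_2,B_3$ of size $N$ and fix a tuning parameter $T$.

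\begin{definition}[Pilot estimator]
Put
\[
J=\sum_{i\in B_1}\delta_i\vp(Z_i,X_i)\vp(Z_i,X_i)^\top,\qquad V_j=e^{j/N-1}\,TJ^{-1},\quad j=0,\dots,N.
\]
Draw $b\sim\N_q(0,V_0)$. For $j=1,\dots,N$, add an independent $\N_q(0,V_j-V_{j-1})$ vector to $b$, and then apply either the update or the reset, chosen by a fair coin, with the matrix $V_j$ and the $j$-th observation of $B_2$. The final value is the pilot $b_N$. If $J$ is singular, all estimators based on it are set to zero.
\end{definition}

\begin{theorem}
\label{thm:pilot}
Assume \textup{(A)} and $M^2\le T\le\sqrt m/15$. The event $\Omega_J=\{N\Sigma/2\le J\le2N\Sigma\}$ has probability at least $1-2qe^{-m/24}$, and on this event
\[
\KL\big(\mathcal L(b_N\mid B_1)\,\big\|\,\N_q(\vt_0,TJ^{-1})\big)\le Kd\,e^{-cT/M^2}.
\]
\end{theorem}

Thus, if $m$ exceeds a large multiple of $M^4\log^2d$, the whole vector $b_N$ can be made nearly normal in total variation. The price is a variance inflated by a factor of order $M^2\log d$.

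\section{Asymptotic normality}
\label{sec:normal}

We remove the inflation by one Newton step on the third block. With $V=TJ^{-1}$, let
\begin{equation}
\label{eq:onestep}
\vt^{(1)}=b_N+J^{-1}\sum_{i\in B_3}\left[\delta_i\vp(Z_i,X_i)-\int_0^{Z_i}\Big(\vp\,\lambda_0\exp\big(b_N^\top\vp-\tfrac12\vp^\top V\vp\big)\Big)(t,X_i)\,dt\right].
\end{equation}
Our estimator $\tilde\vt_n$ is the average of \eqref{eq:onestep} over the three cyclic permutations of the blocks. Sample splitting of this kind is classical \citep{Schick}. The term $\frac12\vp^\top V\vp$ is the correction that \citet{Nakamura} uses for normal errors in the covariates, applied here to a normal error in the parameter. Put
\[
R_n=\sqrt n(\tilde\vt_n-\vt_0)-n^{-1/2}\sum_{i=1}^n\Sigma^{-1}U_i,\qquad
\hat\Sigma=\frac1n\sum_{i=1}^n\delta_i\vp(Z_i,X_i)\vp(Z_i,X_i)^\top .
\]

\begin{theorem}
\label{thm:main}
Assume \textup{(A)} and $M^2\le T\le\sqrt m/15$.
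\begin{enumerate}[(i)]
\item On an enlarged probability space, there is an event $\Omega$ with $\PP(\Omega^c)\le K\sqrt d\,e^{-cT/M^2}$ such that
\[
\E\big[R_nR_n^\top I_\Omega\big]\le K\,\frac{T^2}{m}\,\Sigma^{-1}.
\]
\item For every $v\ne0$, with $\Phi$ the standard normal distribution function,
\[
\sup_{u\in\R}\left|\PP\left(\frac{\sqrt n\,v^\top(\tilde\vt_n-\vt_0)}{(v^\top\hat\Sigma^{-1}v)^{1/2}}\le u\right)-\Phi(u)\right|
\le K\Big(\frac{T^2}{m}\Big)^{1/3}+K\sqrt d\,e^{-cT/M^2}.
\]
The ratio may be defined arbitrarily if $\hat\Sigma$ is singular. The same bound holds with $\Sigma$ in place of $\hat\Sigma$.
\end{enumerate}
\end{theorem}

The dimension, the covariate distribution and the censoring distribution enter the error terms only through $m$ and $d$.

\begin{corollary}
\label{cor:epv}
There is a universal constant $K_0$ with the following property. Consider any sequence of models satisfying \textup{(A)} with $d\to\infty$ and
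\[
\frac{m}{M^4\log^2d}\to\infty,
\]
and take $T=K_0M^2\log d$. Then, for every sequence $v\ne0$, we have $v^\top R_n=o_\PP\big((v^\top\Sigma^{-1}v)^{1/2}\big)$, and both statistics in Theorem~\ref{thm:main}(ii) converge in distribution to $\N(0,1)$. The same is true with $\log n$ in place of $\log d$ in both the condition and the choice of $T$.
\end{corollary}

In a balanced design, $\log d=\log q+\log m+O(1)$. If also $M$ is bounded and $q\ge2$, the condition is therefore $(d/q)/\log^2q\to\infty$, as announced in the introduction.

\begin{remark}
The proofs condition on the first block. Hence $d$ may be replaced in the choice of $T$ by three times the number of events in that block, which lies in $[d/2,2d]$ with probability at least $1-2e^{-d/24}$. The estimator is randomized, but the randomization affects only $R_n$. We have not optimized the constants and make no claim about small samples.
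\end{remark}

\section{Lower bounds}
\label{sec:lower}

Consider the one-way layout with a fixed end of study. Here $X$ is uniform on $\{1,\dots,q\}$, the hazard in group $j$ is $e^{\vt_j}$ with $\vt\in[-1,1]^q$, and $C=1$. This design is balanced, $M=1$, and $m$ is of the order of $n/q$. The target is the average $\bar\vt=q^{-1}\sum_j\vt_j=v^\top\vt$, for which $1\le v^\top\Sigma^{-1}v\le4$.

\begin{theorem}
\label{thm:lower}
In the one-way layout, let $q\to\infty$ with $n\ge q$.
\begin{enumerate}[(i)]
\item For every $\eps\in(0,1/2)$ there is $c_\eps>0$ such that, if $n\le c_\eps q\log q$, every sequence of possibly randomized estimators $S_n$ satisfies
\[
\liminf\ \sup_{\vt\in[-1,1]^q}\PP_\vt\big(|S_n-\bar\vt|\ge n^{-\eps}\big)\ge\tfrac12 .
\]
\item If $\vt_0=0$ and $m/\log q\to\infty$, then for a numerical constant $\kappa>0$ the MLE satisfies
\[
v^\top(\hat\vt_n-\vt_0)=\frac1n\sum_{i=1}^nv^\top\Sigma^{-1}U_i-\frac{\kappa+o_\PP(1)}{m}.
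\]
Hence \eqref{eq:linrep} holds in direction $v$ if and only if $m/q\to\infty$.
\item If $C=\infty$ instead, then $\bar\vt$ can be estimated with error $O_\PP(n^{-1/2})$, uniformly in $\vt\in[-1,1]^q$.
\end{enumerate}
\end{theorem}

By (i), no fixed number of events per parameter guarantees root-$n$ inference, even if $G$ and $H$ are known. By (iii), the obstruction is caused by censoring. The proof of (i) uses priors with matching moments, as in \citet{LNS} and \citet{WuYang}, and (ii) is an instance of the phenomenon described by \citet{Portnoy}. We do not know where between $\log q$ and $\log^2q$ the threshold for general balanced designs lies.

\section{Weibull and Cox regression}
\label{sec:examples}

We now let $X\in\R^p$ and allow $p$, $\beta$, $G$ and $H$ to depend on $n$. For fixed constants $L$ and $t_0>0$, assume:
\begin{itemize}
\item[(B)] $\E X=0$, $\Cov(X)=I$, and almost surely $|X|^2\le Lp$, $|\beta^\top X|\le L$ and $\PP(C\ge t_0\mid X)\ge1/L$.
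\end{itemize}
The covariates may be discrete and dependent, and $G(\cdot\mid x)$ need not be continuous in $x$. In both examples, we take $T=K_0M^2\log n$ and let $M\to\infty$ sufficiently slowly.

The first example is the model used in the numerical work of \citet{KD}. Given $X=x$, let $Y$ be Weibull with shape $k$ and mean $\exp(\beta_0+\beta^\top x)$, where $k$ and $\beta_0$ are fixed. This is \eqref{eq:model} with $\lambda_0=1$ and
\[
\vp(t,x)=(1,\log t,x),\qquad \vt_0=\big(\log k+k\log\Gamma(1+1/k)-k\beta_0,\ k-1,\ -k\beta\big).
\]
We compute $\tilde\vt_n$ on the window $|\log t|\le\sqrt M$, while $U$ and $\Sigma$ refer to the full model.

\begin{corollary}
\label{cor:weibull}
In the Weibull model, assume \textup{(B)} and $p\log^2n=o(n)$. For every sequence of unit vectors $v$, we have $v^\top R_n=o_\PP(1)$ and $\sqrt n\,v^\top(\tilde\vt_n-\vt_0)/(v^\top\Sigma^{-1}v)^{1/2}\Rightarrow\N(0,1)$.
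\end{corollary}

Any linear combination of $(\beta_0,\beta,k)$ is a smooth function of three linear combinations of $\vt_0$, so the delta method transfers the result to these parameters.

The number of parameters we can afford is large enough to absorb an unknown baseline hazard. Let the hazard on $[0,1]$ be $\exp(\alpha(t)+\beta^\top x)$ with a fixed unknown Lipschitz function $\alpha$. The efficient information for $\beta$, which is that of the partial likelihood \citep{AG}, is
\[
\mathcal I=\E\big[\delta(X-\bar x(Z))(X-\bar x(Z))^\top\big],\qquad
\bar x(t)=\frac{\E[Xe^{\beta^\top X}I_{\{Z\ge t\}}]}{\E[e^{\beta^\top X}I_{\{Z\ge t\}}]} .
\]
Let $\tilde\beta_n$ be our estimator of $\beta$ in the model where $\alpha$ is constant on each of $\lceil n^{2/3}\rceil$ intervals of equal length.

\begin{corollary}
\label{cor:cox}
In this Cox model, assume $C\le1$, \textup{(B)} with $t_0=1$, and $p\log^2n=o(n)$. For every sequence $v\ne0$ in $\R^p$, we have $\sqrt n\,v^\top(\tilde\beta_n-\beta)/(v^\top\mathcal I^{-1}v)^{1/2}\Rightarrow\N(0,1)$. The same holds with the $\beta$-block of $\hat\Sigma^{-1}$ in place of $\mathcal I^{-1}$.
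\end{corollary}

\appendix
\section*{Appendix}
\section{Proofs of main theorems}

We use three standard facts.
\begin{itemize}
\item[(F1)] Let $P_t$ be the Ornstein--Uhlenbeck semigroup. If $z$ has $\gamma$-density $h$ and $\xi\sim\gamma$ is independent of $z$, then $P_th$ is the $\gamma$-density of $e^{-t}z+(1-e^{-2t})^{1/2}\xi$. The Fisher information $\mathcal J(P_th)=\int|\nabla P_th|^2/P_th\,d\gamma$ is non-increasing in $t$. If $\Ent(h)<\infty$, then $\Ent(P_th)=\int_t^\infty\mathcal J(P_rh)\,dr$ for $t\ge0$ \citep[Chapter~5]{BGL}.
\item[(F2)] If independent positive semi-definite $q\times q$ matrices have norms at most $a$ and their sum has expectation $I$, then all eigenvalues of the sum lie in $[1/2,2]$ with probability at least $1-2qe^{-1/(8a)}$ \citep[Theorem~1.1]{Tropp}.
\item[(F3)] For bounded $g\ge0$ and $a\ge1$, Hardy's inequality gives $\E\big(\int_0^Zg(t,X)\lambda(t\mid\vt_0,X)\,dt\big)^a\le a^aQ(g^a)$. Indeed, if $A$ denotes the integral, the two expressions for $Q$ show that $\E A^a=a\E[\delta g(Z,X)A^{a-1}]$, and H\"older's inequality applies.
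\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:pilot}]
The summands of $\Sigma^{-1/2}J\Sigma^{-1/2}/N$ have norm at most $3/m$, so (F2) gives the bound for $\PP(\Omega_J)$. Condition on $B_1$ and assume $\Omega_J$. For $y=V_j^{1/2}\vp$, we have
\[
\frac{T}{6N}I\le Q(yy^\top)\le\frac{2T}{N}I,\qquad |y|^2\le s_*^2:=\frac{6T}{m}.
\]
Since $T\ge1$ and $m\ge225T^2$, it follows that $s_*\le1/6$, $1/s_*^2\ge T$ and $2Ts_*^2\le1$.

Let $\Delta_j$ be the Kullback-Leibler information of the law of $b$ after step $j$ with respect to $\N_q(\vt_0,V_j)$. Initially,
\[
\Delta_0=\tfrac12\vt_0^\top V_0^{-1}\vt_0\le\frac{eN}{T}Q\big((\vt_0^\top\vp)^2\big)\le\frac{M^2d}{T}\le d .
\]
Because $V_j=e^{1/N}V_{j-1}$, adding the noise in step $j$ acts on the standardized density as $P_{1/(2N)}$. Call the result $f^2$. It is smooth and positive, and $\mathcal J(f^2)=4\int|\nabla f|^2d\gamma$. By (F1),
\[
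\Ent(f^2)\le\Delta_{j-1}-\frac2N\int|\nabla f|^2d\gamma .
\]
Put $\eps=\PP(\delta=1)e^{-T}$. The $j$-th observation of $B_2$ is independent of the current state. Lemmas~\ref{lem:update} and~\ref{lem:reset} and the convexity of $\Ent$ give
\[
\Delta_j\le\Ent(f^2)-\tfrac1{10}Q(\cE_y(f))-\tfrac1{16}Q(\cR_y(f))+\eps .
\]
With $D_j=\frac2N\int|\nabla f|^2d\gamma+\frac1{10}Q(\cE_y(f))+\frac1{16}Q(\cR_y(f))$, we thus have both $\Delta_j\le\Delta_{j-1}-D_j+\eps$ and $\Delta_j\le\Ent(f^2)+\eps$. Lemma~\ref{lem:lsi}, applied to the image of $Q$ under $y$, shows that
\[
\rho\Ent(f^2)\le D_j+\eps,\qquad\text{where }\rho=\frac{cT}{M^2N}.
\]
As $T\le m\le3N$, we may assume $\rho\le1$. The last three inequalities yield $(1+\rho)\Delta_j\le\Delta_{j-1}+3\eps$. Therefore
\[
\Delta_N\le e^{-\rho N/2}\Delta_0+3N\eps\le d\,e^{-cT/(2M^2)}+d\,e^{-T}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
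The procedure is equivariant under invertible linear transformations of $\vp$. We may therefore assume $\Sigma=I$, so that $|\vp|^2\le3N/m$. Let $|v|=1$.

(i) Consider the first assignment of the blocks. On $\Omega_J$, Theorem~\ref{thm:pilot} and Pinsker's inequality provide a vector $b^*$ that has distribution $\N_q(\vt_0,V)$ given $B_1$ and $B_3$ and differs from $b_N$ with probability at most $K\sqrt d\,e^{-cT/M^2}$. Let $\Omega$ be the event that $\Omega_J$ occurs and $b^*=b_N$ for all three assignments. Since $q\le d$ and $m\ge225T$,
\[
\PP(\Omega_J^c)\le(2qe^{-m/24})^{1/2}\le\sqrt{2d}\,e^{-T},
\]
so $\PP(\Omega^c)$ satisfies the stated bound. All expectations below are restricted to $\Omega_J$.

Let $\bar U$ be the average score in $B_3$ and put
\[
Q_Ng=\frac1N\sum_{i\in B_3}\int_0^{Z_i}g(t,X_i)\lambda(t\mid\vt_0,X_i)\,dt .
\]
For a fixed bounded vector-valued $g$, this is an unbiased estimator of $Qg$, and by (F3),
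\begin{equation}
\label{eq:QN}
\E|(Q_N-Q)g|^2\le4Q(|g|^2)/N .
\end{equation}
Let $w=NJ^{-1}v$. Then $|w|\le2$ and
\begin{equation}
\label{eq:w}
\E|w-v|^2\le4\E|(J/N-I)v|^2\le\frac4NQ\big((v^\top\vp)^2|\vp|^2\big)\le\frac{12}m .
\end{equation}
Write $\zeta=b^*-\vt_0$ and $\chi_\zeta=\exp(\zeta^\top\vp-\frac12\vp^\top V\vp)-1$. If $b^*=b_N$, then \eqref{eq:onestep} gives
\[
v^\top(\vt^{(1)}-\vt_0-\bar U)=(w-v)^\top\bar U+\Psi(\zeta),\qquad
\Psi(\zeta)=v^\top\zeta-Q_N\big((w^\top\vp)\chi_\zeta\big).
\]
By independence and \eqref{eq:w}, the first term has second moment at most $12/(mN)$.

Given $B_1$ and $B_3$, we have $\zeta\sim\N_q(0,V)$. Hence $\chi_\zeta$, and with it $\Psi(\zeta)$, has conditional mean exactly zero. As $V\le(2T/N)I$, the Gaussian Poincar\'e inequality yields $\E\Psi(\zeta)^2\le(2T/N)\E|\nabla\Psi(\zeta)|^2$. Since $Q(\vp\vp^\top)=I$,
\[
\nabla\Psi(\zeta)=(v-w)-(Q_N-Q)\big((w^\top\vp)(1+\chi_\zeta)\vp\big)-Q\big((w^\top\vp)\chi_\zeta\vp\big).
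\]
At every $(t,x)$, the conditional second moment of $\chi_\zeta$ is $e^{\vp^\top V\vp}-1\le12T/m\le1$. The pair $(w,\zeta)$ is independent of $B_3$, so \eqref{eq:QN} bounds the second moment of the middle term by $96/m$. Bessel's inequality $|Q(g\vp)|^2\le Q(g^2)$ bounds that of the last term by $48T/m$. Together with \eqref{eq:w}, we obtain $\E\Psi(\zeta)^2\le KT^2/(mN)$.

The three block averages $\bar U$ have mean $n^{-1}\sum_iU_i$. Averaging over the assignments therefore gives $\E[(v^\top R_n)^2I_\Omega]\le KT^2/m$. As $\Omega$ does not depend on $v$, this proves (i).

(ii) By (F3), $\E|v^\top U|^3\le64\,Q(|v^\top\vp|^3)\le64\sqrt{n/m}$. By the Berry--Esseen theorem, the distribution function of $n^{-1/2}\sum_iv^\top U_i$ is within $K/\sqrt m$ of $\Phi$. On $\Omega$, we have $\hat\Sigma\ge I/2$. Hence $\hat\sigma^2=v^\top\hat\Sigma^{-1}v$ satisfies $|\hat\sigma-1|\le|\hat\sigma^2-1|\le2|(\hat\Sigma-I)v|$, and the right-hand side has second moment at most $4/m$. Let $\eta=(T^2/m)^{1/3}\le1/2$. By (i) and Chebyshev's inequality, $|v^\top R_n|\le\eta$ and $|\hat\sigma-1|\le\eta$ hold outside an event of probability $K\eta+\PP(\Omega^c)$. Both claims follow, since $|\Phi(u(1\pm\eta)\pm\eta)-\Phi(u)|\le K\eta$ for all $u$ and all choices of signs.
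\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $\ell=\lfloor(\eps/3)\log q\rfloor$. Let $\pi_0$ and $\pi_1$ put mass $2^{1-\ell}\binom\ell j$ on the hazard rate $1/2+j/\ell$, for the even and the odd $j\in\{0,\dots,\ell\}$, respectively. By the mean value theorem for finite differences,
\[
\Big|\int g\,d(\pi_0-\pi_1)\Big|=2^{1-\ell}\ell^{-\ell}|g^{(\ell)}(u)|\quad\text{for some }u\in[1/2,3/2].
\]
This vanishes for polynomials of degree less than $\ell$. For $g=\log$, it is at least $(2/\ell)(3e)^{-\ell}$, which exceeds $4q^{-\eps}$ for large $q$ because $\log(3e)<3$. Draw the $q$ hazard rates independently from $\pi_0$ or from $\pi_1$. Under either prior, $\bar\vt$ has variance at most $1/q$, so it is within $q^{-\eps}$ of its prior mean with probability tending to one. An estimator with error below $n^{-\eps}\le q^{-\eps}$ then identifies the prior. It thus suffices to show that the total variation distance between the two mixture distributions of the data tends to zero.

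Condition on the covariates, which makes the groups independent. A group of size $r$ and hazard $\lambda$ has likelihood $\lambda^{\sum\delta_i}e^{-\lambda\sum Z_i}$ with respect to a measure of total mass $2^r$. For $R\ge1$, put $A=2(R+1)e^{R+1}$. On the complex circle $|\lambda-1|=R$, the likelihood has modulus at most $(A/2)^r$. By Cauchy's estimates, it differs on $[1/2,3/2]$ from its Taylor polynomial of degree $\ell-1$ by at most $2(2R)^{-\ell}(A/2)^r$. The two mixtures for this group are therefore at distance at most $2(2R)^{-\ell}A^r$. Summing over the groups and averaging over their binomial sizes bounds the total distance by
\[
2q(2R)^{-\ell}\exp(An/q).
\]
With $2R=e^{9/\eps}$ and $c_\eps=1/A$, this is at most $4R/q\to0$.

(ii) Here $\mu:=\E\delta=\E Z=1-e^{-1}$, $\Sigma=(\mu/q)I$ and $m=n\mu/q$. For $W\in\{\delta,Z\}$, put $a_j^W=m^{-1}\sum_iW_iI_{\{X_i=j\}}-1$. The MLE has components $\log(1+a_j^\delta)-\log(1+a_j^Z)$. Since $0\le W\le1$ and $m/\log q\to\infty$, Chernoff's bound gives $\max_j|a_j^W|\le1/2$ with probability tending to one. Also $\E(a_j^W)^4\le K/m^2$, so $q^{-1}\sum_j|a_j^W|^3=O_\PP(m^{-3/2})$.

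The vector $(ma_j^W)_j$ is a sum of $n$ independent centered vectors with norm at most $2$ and covariance at most $I/q$. Its squared norm has mean $n(\E W^2-\mu^2/q)$ and variance at most $16n+2n^2/q=o(n^2)$. Hence $q^{-1}\sum_j(a_j^W)^2=(\E W^2+o_\PP(1))/(\mu m)$. Expanding the logarithms gives
\[
v^\top\hat\vt_n=\frac1{n\mu}\sum_{i=1}^n(\delta_i-Z_i)-\frac{\E[Z-Z^2]+o_\PP(1)}{2\mu m}.
\]
This is the claimed expansion with $\kappa=\E[Z-Z^2]/(2\mu)>0$. Finally, $\sqrt n/m=(q/(\mu m))^{1/2}$.

(iii) Up to a known additive constant, $-\log Y_i$ has conditional mean $\vt_{X_i}$ and variance $\pi^2/6$. Average these variables within each non-empty group, and then over the $r$ non-empty groups. We have $\E(q-r)\le qe^{-n/q}$ and $\Var(r)\le q$, so $\PP(r\ge q/2)\to1$. On this event, the conditional variance given the group sizes $n_j$ is at most $Kq^{-2}\sum_j(n_j+1)^{-1}$, whose expectation is at most $K/n$. Given $r$, the non-empty groups form a uniformly random subset. The mean square of the conditional bias is thus at most $K\E(q-r)/q^2\le Ke^{-n/q}/q\le K/n$.
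\end{proof}

\section{Proofs of lemmas and corollaries}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Condition on $(X,C)$ and use the true cumulative hazard $r=\int_0^t\lambda(u\mid\vt_0,X)\,du$ as the time scale. The event time becomes standard exponential, the censoring time becomes a constant $\bar r\in[0,\infty]$, and we call their minimum $\tau$. Write $y_r$ for the value of $y$ at time $r$. In standardized coordinates, the update adds $\delta y_\tau$ to the input $z$. Then, as $r$ decreases from $\tau$ to $0$, it jumps from the current state $\zeta$ to $\zeta-y_r$ at rate
\[
\rho_r(\zeta)=\exp\big(y_r^\top\zeta-|y_r|^2/2\big)=\gamma(\zeta-y_r)/\gamma(\zeta).
\]

(i) Let $z\sim\gamma$ and first assume $\bar r<\infty$. Consider a path with jump times $r_1<\dots<r_k$ and output $z^+$. Its state at time $r$ is $\zeta_r=z^++\sum_{r_j\le r}y_{r_j}$, and $z=\zeta_\tau-\delta y_\tau$. We take densities with respect to Lebesgue measure in $z$ and the $r_j$, and also in $\tau$ if $\delta=1$. The density of the path is
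\begin{equation}
\label{eq:reverse}
\gamma(z)\,e^{-\tau}\prod_{j=1}^k\rho_{r_j}(\zeta_{r_j})\,e^{-\int_0^\tau\rho_r(\zeta_r)dr}
=\gamma(z^+)\,\rho_\tau(\zeta_\tau)^\delta\,e^{-\int_0^\tau(1+\rho_r(\zeta_r))dr},
\end{equation}
because the product telescopes to $\gamma(z^+)/\gamma(\zeta_\tau)$. For fixed times, the change of variables from $z$ to $z^+$ is a translation.

The right-hand side of \eqref{eq:reverse} is the path density of the following \emph{reversed process}. Start at $\zeta_0=z^+\sim\gamma$ and let $r$ increase. Jump by $+y_r$ at rate $1$. Stop with $\delta=1$ at rate $\rho_r(\zeta_r)$, or with $\delta=0$ on reaching $\bar r$. Finally, set $z=\zeta_\tau-\delta y_\tau$. This process makes finitely many jumps, so \eqref{eq:reverse} has total mass one. Hence the update makes finitely many jumps for almost every input, and $z^+\sim\gamma$. The update for $\bar r=\infty$ agrees with that for a finite $\bar r$ outside an event of probability $e^{-\bar r}$, so its joint law of $(z,z^+)$ is a limit in total variation. This proves (i).

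(ii) All expectations refer to the joint law of $(z,z^+)$ from (i). Still conditionally on $(X,C)$, we have $h^+(z^+)=\E[h(z)\mid z^+]$. The inequality $a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$ gives
\[
\Ent(h)-\Ent(h^+)\ge\E\big(f(z)-h^+(z^+)^{1/2}\big)^2\ge\E\Var(f(z)\mid z^+).
\]
We claim that
\begin{equation}
\label{eq:var}
\E\Var(f(z)\mid z^+)\ge\frac15\int_0^{\bar r}e^{-r}\cE_{y_r}(f)\,dr .
\end{equation}
The integral has mean $Q(\cE_y(f))$ over $(X,C)$, so (ii) then follows from the convexity of $\Ent$.

Both sides of \eqref{eq:var} are continuous quadratic forms on $L^2(\gamma)$. We may thus assume that $f$ is bounded and then, by the limit above, that $\bar r<\infty$. Taking $\bar r=r$ and $\delta=0$ in \eqref{eq:reverse} shows that the reversed process satisfies
\[
\PP(\tau>r,\ \zeta_r\in dw)=e^{-r}\gamma(w)\,dw,\qquad r<\bar r .
\]
Let $g_r(w)$ be the expectation of $f(z)$ for the reversed process started from $w$ at time $r$. It is continuous in $r$, since the rates at a fixed $w$ are bounded. The conditional expectations of $f(z)$ given the reversed process up to time $r$ form a bounded martingale. It starts at $\E[f(z)\mid z^+]$, equals $g_r(\zeta_r)$ before $\tau$, and equals $f(z)$ from $\tau$ on. In state $w$, it jumps by $g_r(w+y_r)-g_r(w)$ at rate $1$ and by $f(w-y_r)-g_r(w)$ at rate $\rho_r(w)$. Its expected squared total increment is at least the expected sum of its squared jumps. Since $\rho_r(w)\gamma(w)=\gamma(w-y_r)$, we get
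\[
\E\Var(f(z)\mid z^+)\ge\int_0^{\bar r}e^{-r}(A_r+A_r')\,dr,
\]
where
\[
A_r=\int\big(g_r(w+y_r)-g_r(w)\big)^2\gamma(dw),\qquad A_r'=\int\big(g_r(w+y_r)-f(w)\big)^2\gamma(dw).
\]
Dropping the index $r$, write
\[
f(w+y)-f(w)=[f(w+y)-g(w+2y)]+[g(w+2y)-g(w+y)]+[g(w+y)-f(w)].
\]
Bound the weight in $\cE_y$ by $\gamma(w+y)$ for the first two brackets and by $\gamma(w)$ for the third. This gives $\cE_y(f)\le(\sqrt A+2\sqrt{A'})^2\le5(A+A')$, which proves \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reset}]
By convexity, it suffices to treat a fixed observation with $\delta=1$ and $s=|y|>0$, and then to average. The reset changes only the component of $z$ along $y$. By the chain rule for the Kullback-Leibler information, we may assume $q=1$. Then $b^\top\vp=\eta+sz$ with $|\eta|\le M$. The reset acts on $F=\{|\eta+sz|>4M\}$, and
\[
\{|z|>5M/s\}\subset F\subset\{|z|>3M/s\}.
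\]
It spreads the mass $a=\int_Fh\,d\gamma$ uniformly over the unit interval $S=[-\eta/s,1-\eta/s]\subset F^c$. Thus $h^+=hI_{F^c}+aI_S/\gamma$. On $S$, we have $|z|\le7M/(6s)$, and since $M/s\ge6$, this implies $1/\gamma(z)\le\exp(M^2/s^2-1)$. By the convexity of $u\log u$ and Jensen's inequality,
\[
\int_S(h^+\log h^+-h\log h)\,d\gamma\le a\int_S(1+\log h^+)\,dz\le a\Big(1+\log\int_Sh^+dz\Big)\le\frac{aM^2}{s^2}\le\int_F\frac{z^2}{8}h\,d\gamma .
\]
On $F$, we use $h\log h\ge hz^2/4-e^{z^2/4}$. Altogether,
\[
\Ent(h)-\Ent(h^+)\ge\int_F\frac{z^2}8h\,d\gamma-\int_{|z|>3M/s}e^{z^2/4}\gamma(dz)\ge\frac18\cR_y(f)-\sqrt2\,e^{-9/(4s^2)} .
\]
The last term is at most $e^{-1/s_*^2}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lsi}]
We first prove that for $q=1$, $0<s\le1/6$ and $f,f'\in L^2(\gamma)$,
\begin{equation}
\label{eq:onedim}
\Ent(f^2)\le KM^2D,\qquad D:=s^{-2}\cE_s(f)+s^2\|f'\|^2+\cR_s(f)+e^{-1/s^2}\|f\|^2,
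\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\gamma)$.

\emph{Step 1: a weighted Poincar\'e inequality.} Put $\bar f(z)=s^{-1}\int_z^{z+s}f(u)\,du$. Let $\kappa$ be the average of $\bar f$ over $[-6,6]$ and $g=f-\kappa$. We have $\bar f'(z)=(f(z+s)-f(z))/s$ and $\int_{-6}^6(f-\bar f)^2dz\le s^2\int_{-6}^7f'^2dz$. Poincar\'e's inequality for $\bar f$ on $[-6,6]$ therefore gives
\begin{equation}
\label{eq:local}
\int_{-6}^6g^2dz\le K\big(s^{-2}\cE_s(f)+s^2\|f'\|^2\big).
\end{equation}
For $z\ge0$, let $\eps(z)=\min(sz,1)/4$. Using $(a-a')^2\ge\eps a^2-\frac{\eps}{1-\eps}a'^2$ and $\gamma(z+s)\le e^{-sz}\gamma(z)$, we obtain
\[
\int_s^\infty\big(g(z)-g(z-s)\big)^2\gamma(dz)\ge\int_0^\infty\left[\eps(z)I_{\{z\ge s\}}-e^{-sz}\frac{\eps(z+s)}{1-\eps(z+s)}\right]g(z)^2\,\gamma(dz).
\]
With $\eps=\eps(z)$, we have
\[
\eps I_{\{z\ge s\}}\ge\eps-\frac{s^2}4,\qquad e^{-sz}\le1-2\eps,\qquad\frac{\eps(z+s)}{1-\eps(z+s)}\le\frac\eps{1-\eps}+\frac{s^2}2 .
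\]
So the square bracket is at least $\eps^2-s^2$. Adding the mirror image of this bound on the negative half-line yields
\[
\int\min(z^2,s^{-2})g^2d\gamma\le16s^{-2}\cE_s(f)+16\|g\|^2 .
\]
The weight on the left is at least $36$ for $|z|>6$, so that part of $16\|g\|^2$ can be absorbed. With \eqref{eq:local}, we get $\int(1+\min(z^2,s^{-2}))g^2d\gamma\le KD$. For $|z|\le5M/s$, we have $z^2\le25M^2\min(z^2,s^{-2})$. Moreover, $\kappa^2\le K\|f\|^2$ gives
\[
\int_{|z|>5M/s}z^2g^2d\gamma\le2\cR_s(f)+Ke^{-1/s^2}\|f\|^2 .
\]
Consequently,
\begin{equation}
\label{eq:weighted}
W:=\int(1+z^2)g^2d\gamma\le KM^2D .
\end{equation}

\emph{Step 2: from variance to entropy.} Put $\psi=g\sqrt\gamma$ and let $\|\cdot\|_a$ denote Lebesgue norms. By Jensen's inequality and $\log u\le2\sqrt u$,
\[
\Ent(g^2)\le\int\psi^2\log\frac{\psi^2}{\|\psi\|_2^2}\,dz+W\le\|\psi\|_2^2\log\frac{\|\psi\|_4^4}{\|\psi\|_2^4}+W\le2\|\psi\|_4^2+W .
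\]
Let $\omega(\xi)=1+4s^{-2}\sin^2(s\xi/2)+s^2\xi^2$. If $\xi=2\pi j/s+u$ with $j\in\mathbb Z$ and $|u|\le\pi/s$, then $\omega(\xi)\ge(1+u^2+j^2)/3$. Hence $\int\omega^{-2}d\xi\le K$, uniformly in $s$. The Hausdorff--Young and H\"older inequalities and Plancherel's theorem give
\[
\|\psi\|_4^2\le K\|\hat\psi\|_{4/3}^2\le K\int\omega|\hat\psi|^2d\xi\le K\big(\|\psi\|_2^2+s^{-2}\|\psi(\cdot+s)-\psi\|_2^2+s^2\|\psi'\|_2^2\big).
\]
As $\psi'=(f'-zg/2)\sqrt\gamma$, we have $s^2\|\psi'\|_2^2\le2s^2\|f'\|^2+W$. If $|z_1-z_2|=s$ and $\gamma(z_1)\ge\gamma(z_2)$, then
\[
|\psi(z_1)-\psi(z_2)|\le|f(z_1)-f(z_2)|\sqrt{\gamma(z_2)}+s(1+|z_1|)|\psi(z_1)| .
\]
Hence $s^{-2}\|\psi(\cdot+s)-\psi\|_2^2\le2s^{-2}\cE_s(f)+KW$. It follows that $\Ent(g^2)\le K(D+W)$. Rothaus' lemma states that $\Ent((g+\kappa)^2)\le\Ent(g^2)+2\|g\|^2$ for every constant $\kappa$ \citep[Lemma~5.1.4]{BGL}. With \eqref{eq:weighted}, this proves \eqref{eq:onedim}.

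\emph{Step 3: arbitrary dimension.} Let $h=f^2$. For $y\ne0$, let $E_yh$ be the Gaussian average of $h$ along lines parallel to $y$. Apply \eqref{eq:onedim} with $s=|y|$ on these lines, multiply by $|y|^2\le1$, and integrate over the orthogonal complement. This gives
\begin{equation}
\label{eq:lines}
|y|^2\big(\Ent(h)-\Ent(E_yh)\big)\le KM^2\Big(\cE_y(f)+\cR_y(f)+e^{-1/s_*^2}+s_*^2\int(y^\top\nabla f)^2d\gamma\Big).
\end{equation}
It remains to use an entropic Brascamp--Lieb inequality \citep[cf.][]{CCE}, whose short proof we include. Let $\Pi$ be the projection onto $y^\perp$. The operator $E_y$ commutes with $P_t$, and $\nabla E_yP_th=E_y(\Pi\nabla P_th)$. By the Cauchy--Schwarz inequality, $\mathcal J(P_tE_yh)\le\int|\Pi\nabla P_th|^2/P_th\,d\gamma$. The Gaussian logarithmic Sobolev inequality gives $\Ent(h)<\infty$, so (F1) yields
\[
|y|^2\big(\Ent(h)-\Ent(E_yh)\big)\ge\int_0^\infty\int\frac{(y^\top\nabla P_th)^2}{P_th}\,d\gamma\,dt .
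\]
The $\nu$-integral of the right-hand side is at least $a_1\int_0^\infty\mathcal J(P_th)\,dt=a_1\Ent(h)$. Integrating \eqref{eq:lines} with respect to $\nu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:epv}]
Take $K_0=1/c$ with $c$ from Theorem~\ref{thm:main}. Then $T^2/m\to0$, the condition $M^2\le T\le\sqrt m/15$ holds eventually, and $\sqrt d\,e^{-cT/M^2}\le d^{-1/2}\to0$. Since $d\le n$, the same argument applies with $\log n$.
\end{proof}

In the last two proofs, constants may depend on the fixed quantities $L$, $t_0$, $k$, $\beta_0$ and $\alpha$.

\begin{proof}[Proof of Corollary~\ref{cor:weibull}]
Let $U_W$ and $\Sigma_W$ be the score and the information on the window. On $[t_0/2,t_0]$, the density of $Q$ with respect to $dt\,H(dx)$ is bounded below, so $\Sigma_W\ge cI$ for large $M$. On the window, $|\vt_0^\top\vp|\le K\sqrt M\le M$ eventually, and $|\vp|^2\le1+M+Lp$. Hence $m\ge cn/(M+p)$. Corollary~\ref{cor:epv} applies if $M$ grows so slowly that $M^4(M+p)\log^2n=o(n)$.

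Given $X$, the variable $\log Y$ has a fixed distribution with finite variance, shifted by the bounded amount $\beta^\top X$. Therefore $\Sigma\le KI$ and
\[
0\le\Sigma-\Sigma_W\le\E\big[I_{\{|\log Y|>\sqrt M\}}\vp(Y,X)\vp(Y,X)^\top\big]\le o(1)I .
\]
Since $\E[U_WU^\top]=\Sigma_W$, the centered vector $\Sigma_W^{-1}U_W-\Sigma^{-1}U$ has covariance $\Sigma_W^{-1}-\Sigma^{-1}$, which tends to zero in operator norm. So $U_W$ and $\Sigma_W$ may be replaced by $U$ and $\Sigma$ in the conclusion of Corollary~\ref{cor:epv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cox}]
Let $r=\lceil n^{2/3}\rceil$, and let $\alpha_r$ be a step function on the $r$ intervals with $\sup|\alpha_r-\alpha|=O(1/r)$. The Kullback-Leibler information between the laws of one observation under $\alpha$ and $\alpha_r$ is
\[
Q\big(e^{\alpha_r-\alpha}-1-(\alpha_r-\alpha)\big)=O(r^{-2})=o(1/n).
\]
The laws of the two samples are thus asymptotically equal in total variation, and we may work under $\alpha_r$. Denote the corresponding event measure by $Q_r$.

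Let $\vp$ consist of $x$ and of $\sqrt r$ times the indicators of the intervals, with $\vp=0$ for $t>1$. These functions are orthonormal for $dt\,H(dx)$ on $[0,1]$, and the densities of $Q$ and $Q_r$ with respect to this measure are bounded above and below. Hence $\Sigma\ge cI$ and $m\ge cn/(r+p)$. The linear predictor is bounded, so Corollary~\ref{cor:epv} applies if $M^4(r+p)\log^2n=o(n)$. It gives the studentized statement. It also gives the first statement with $\mathcal I$ replaced by the Schur complement $\mathcal I_r$ of $\Sigma$ that belongs to $\beta$.

For a unit vector $a$, we have $a^\top\mathcal I_ra=\min_gQ_r\big((a^\top x-g(t))^2\big)$ over the step functions $g$. Similarly, $a^\top\mathcal Ia=\min_gQ\big((a^\top x-g(t))^2\big)\ge c$ over all functions $g$, with minimizer $a^\top\bar x$. The numerator and denominator of $a^\top\bar x$ are bounded and of bounded variation, uniformly in $a$ and $n$, and the denominator is bounded below. So $a^\top\bar x$ is within $O(r^{-1/2})$ of a step function in $L^2[0,1]$. As $dQ_r/dQ=1+O(1/r)$, we obtain $a^\top\mathcal I_ra=(1+o(1))a^\top\mathcal Ia$ uniformly in $a$. The same then holds for the inverses.
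\end{proof}

\end{document}
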